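\documentclass[aps,twocolumn,pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{One triangle inequality rules out every exact truncation of a circular
cumulant series beyond the Ott--Antonsen ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Circular cumulants measure how far a distribution of phases lies from the
Ott--Antonsen manifold. Goldobin and Dolmatova found, by an asymptotic
evaluation of multiple sums, that their series cannot terminate at an order
$N\ge2$. First, we prove this theorem in a few lines, by applying the triangle
inequality to the relation that defines the cumulants. The proof involves
finite sums only and puts no condition on the lower cumulants. It shows that,
for such a truncation, the largest modulus among $N$ consecutive order
parameters tends to infinity. Second, we derive the leading growth rate of this
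maximum from the same relation. Third, for an actual phase distribution with a
nonzero cumulant of order $N\ge2$, we bound the order of the next nonzero one.
Fourth, we compare the proof with the classical argument from the theory of
characteristic functions, and deduce that the series for the complex mean field
of quadratic integrate-and-fire neurons diverges for every truncation at
$N\ge2$.
\end{abstract}

\maketitle

\section{Introduction}
An infinite chain of moment equations is often closed by setting all cumulants
above some order to zero. It is then natural to ask whether any probability
distribution has the cumulants that remain. On the real line the answer is
Marcinkiewicz's theorem: a cumulant series that terminates does so at the
second order at the latest~\cite{Marcinkiewicz,Lukacs}. Its bearing on closures
in statistical physics is discussed in Ref.~\cite{Hanggi}; for recent
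extensions see Refs.~\cite{Eremenko,Chevyrev}.

For a phase $\varphi$, the role of moments is played by the Kuramoto--Daido
order parameters $Z_m=\langle e^{im\varphi}\rangle$~\cite{Daido}. The
Ott--Antonsen (OA) ansatz $Z_m=(Z_1)^m$~\cite{OA} says that the associated
circular cumulants $\kappa_n$, introduced by Tyulkina et al.~\cite{Tyulkina},
vanish for $n\ge2$. Retaining $\kappa_2$ gives accurate approximate models of
noisy populations~\cite{Tyulkina,Goldobin2018}, and other variables allow exact
reductions away from the OA manifold~\cite{Cestnik}.

Goldobin and Dolmatova~\cite{GD} found that the OA ansatz is the only
truncation that can be exact. If the last nonzero cumulant has order $N\ge2$,
the order parameters blow up, although an average of $e^{im\varphi}$ must obey
$|Z_m|\le1$. Their derivation takes $\kappa_1,\dots,\kappa_N$ nonzero and
writes $Z_m$ as a sum over partitions of $m$. It then applies Stirling's
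formula, locates the largest term with Lagrange multipliers, and replaces the
oscillating sum by a Gaussian integral, a step that they note is inexact. A much
shorter route to the impossibility statement is the classical comparison of
growth rates of entire functions. It is the simplest earlier argument known to
us, and we recall it in Sec.~\ref{sec:line}.

In this paper we show that neither asymptotics nor entire functions are needed.
The definition of the cumulants is a linear relation between order parameters.
For a truncation at $N\ge2$, this relation forces one of the $N$ successors of
$Z_m$ to have modulus at least $c(m+1)|Z_m|$, with a constant $c>0$. Since
$Z_0=1$, the blow-up follows. The complete proof is in Sec.~\ref{ssec:N}; the
later parts of the paper contain refinements and consequences. The relation
itself is the standard moment--cumulant recursion (e.g.,~\cite{Smith}), and the
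idea of reading the growth of a sequence off its recurrence goes back to
Poincar\'e and Perron (see~\cite{Mezzarobba,Batenkov}). We use no theorem of
that theory and no result of Ref.~\cite{GD}.

\section{Terminating series of circular cumulants}
\subsection{The defining relation and the Ott--Antonsen case}
\label{ssec:OA}
Circular cumulants are defined by~\cite{Tyulkina}
\[
F(k)=\sum_{m\ge0}Z_m\frac{k^m}{m!},\qquad
\frac{kF'(k)}{F(k)}=\sum_{n\ge1}\kappa_nk^n,
\]
where $Z_0=1$. After multiplication by $F$, the coefficient of $k^m$ reads
\begin{equation}
\frac{Z_m}{(m-1)!}=\sum_{n=1}^{m}\kappa_n\frac{Z_{m-n}}{(m-n)!},
\qquad m\ge1.
\label{eq:def}
\end{equation}
This is the definition written order by order, so no question of convergence
arises. It gives $\kappa_1=Z_1$, $\kappa_2=Z_2-Z_1^2$, and so on. It also
assigns numbers $Z_m$ to any complex sequence $\kappa_n$.

By Eq.~(\ref{eq:def}), the condition $\kappa_n=0$ for all $n\ge2$ is equivalent
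to $Z_m=(Z_1)^m$ for all $m$. For $|Z_1|<1$ these are the order parameters of
the wrapped Cauchy density
\begin{equation}
w_{\rm OA}(\varphi)=\frac{1-|Z_1|^2}{2\pi\,|1-Z_1e^{-i\varphi}|^2},
\label{eq:OA}
\end{equation}
and for $|Z_1|=1$ those of a point mass. No other distribution has them,
because a distribution on the circle is determined by its Fourier coefficients.

\subsection{Two cumulants}
The mechanism is easiest to see when $\kappa_2\ne0$ is the last nonzero
cumulant. Equation~(\ref{eq:def}) at order $m+2$ is then
\begin{equation}
(m+1)\,\kappa_2Z_m=Z_{m+2}-\kappa_1Z_{m+1}.
\label{eq:two}
\end{equation}
The growing factor $m+1$ stands on the left only. To balance it, at least one
of $|Z_{m+1}|$ and $|Z_{m+2}|$ must reach
$(m+1)|\kappa_2Z_m|/(1+|\kappa_1|)$. That order parameter makes the same demand
on its own successors, with a larger factor, and the process never stops.

\subsection{Any finite number of cumulants}
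\label{ssec:N}
Let
\begin{equation}
N\ge2,\qquad \kappa_N\ne0,\qquad \kappa_n=0\ \text{ for }n>N,
\label{eq:trunc}
\end{equation}
and put
\begin{equation}
c=\frac{|\kappa_N|}{1+|\kappa_1|+\dots+|\kappa_{N-1}|}>0.
\label{eq:c}
\end{equation}
Take Eq.~(\ref{eq:def}) at order $m+N$, where $m\ge0$, and isolate the
\emph{lowest} order parameter:
\begin{equation}
\kappa_N\frac{Z_m}{m!}=\frac{Z_{m+N}}{(m+N-1)!}
-\sum_{l=1}^{N-1}\kappa_{N-l}\frac{Z_{m+l}}{(m+l)!}.
\label{eq:rec}
\end{equation}
Since $N\ge2$, every denominator on the right is at least $(m+1)!$. The
triangle inequality gives
\begin{equation}
\max_{1\le l\le N}|Z_{m+l}|\ \ge\ c\,(m+1)\,|Z_m|.
\label{eq:key}
\end{equation}
Start from $m_0=0$, where $Z_0=1$, and let $m_{j+1}$ be an index $m_j+l$ at
which this maximum is attained for $m=m_j$. Then $m_j\ge j$, so
$|Z_{m_{j+1}}|\ge c(j+1)|Z_{m_j}|$. This proves the following.

\medskip
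\noindent\textbf{Theorem.} \emph{For any complex cumulants satisfying
(\ref{eq:trunc}), there are indices $0=m_0<m_1<m_2<\cdots$ with
$m_{j+1}-m_j\le N$ such that}
\begin{equation}
|Z_{m_j}|\ \ge\ c^{\,j}j!\ \longrightarrow\ \infty .
\label{eq:main}
\end{equation}
\emph{Since a phase distribution has $|Z_m|\le1$, it either satisfies the OA
ansatz or has infinitely many nonzero circular cumulants.}

\subsection{Growth of the order parameters}
\label{ssec:growth}
Under condition~(\ref{eq:trunc}), each block $m,\dots,m+N-1$ contains one of
the indices $m_j$, and $j\ge m/N$ for this index. Hence
\begin{equation}
M_m\equiv\max_{0\le l<N}|Z_{m+l}|
\label{eq:M}
\end{equation}
is positive for all $m$ and tends to infinity.

This is the precise form of the statement in Ref.~\cite{GD} that the order
parameters tend to infinity. In general the block cannot be shortened: if
$\kappa_1=\dots=\kappa_{N-1}=0$, Eq.~(\ref{eq:def}) gives $Z_m=0$ unless $N$
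divides $m$. Even with all retained cumulants nonzero, $|Z_m|$ may tend to zero
along a subsequence (Appendix~\ref{app:blocks}).

The rate of growth is also contained in Eq.~(\ref{eq:rec}). The substitution
$Z_m=\kappa_N^{m/N}(m!)^{1-1/N}u_m$ turns it into $u_{m+N}=u_m$, up to terms
with coefficients of order $m^{-1/N}$. Summing these errors
(Appendix~\ref{app:rate}) shows that, under condition~(\ref{eq:trunc}),
\begin{equation}
M_m=\left[|\kappa_N|^{\frac1N}
\Big(\frac me\Big)^{1-\frac1N}\right]^m
\exp\!\Big[O\big(m^{1-\frac1N}\big)\Big]
\label{eq:rate}
\end{equation}
as $m\to\infty$ with the cumulants fixed. This is a two-sided estimate, and it
has the leading factor of Eqs.~(16) and (22) of Ref.~\cite{GD}. Those formulas
also give an approximate coefficient of $m^{1-1/N}$ in the exponent, which the
theorem does not need and which we do not compute.

\subsection{Position of the next nonzero cumulant}
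Since $j!>(j/e)^j$ for $j\ge1$, the lower bound~(\ref{eq:main}) exceeds $1$ at
$j=\lceil e/c\rceil$. The first $j$ steps of the proof use Eq.~(\ref{eq:def})
only at orders up to $m_{j-1}+N\le jN$. They therefore require $\kappa_n=0$
only for $N<n\le jN$. We conclude that \emph{a phase distribution with
$\kappa_N\ne0$, $N\ge2$, has $\kappa_n\ne0$ for some $n$ with}
\begin{equation}
N<n\le N\lceil e/c\rceil ,
\label{eq:gap}
\end{equation}
where $c$ is given by Eq.~(\ref{eq:c}). We do not claim that this bound is
sharp.

In particular, a lone nonzero cumulant must be the first one. A footnote in
Ref.~\cite{GD} suggests that rescaling the phase can move it to a higher order,
but rescaling creates further cumulants. For example, let the
density~(\ref{eq:OA}) have parameter $\rho$ with $0<|\rho|<1$. Then
$w_{\rm OA}(2\varphi)$ has $Z_{2j}=\rho^j$ and $Z_{2j+1}=0$, so
$\kappa_2=\rho$ and $\kappa_4=-\rho^2/3$.

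\section{Comparison with the line and with the classical argument}
\label{sec:line}
The moments and ordinary cumulants $K_n$ of a real variable also obey
Eq.~(\ref{eq:def}), with $\kappa_n=K_n/(n-1)!$, so the
bound~(\ref{eq:main}) applies to them as well. For the standard Gaussian,
$N=2$, $c=1$ and $m_j=2j$. Inequality~(\ref{eq:key}) is an equality at these
indices and produces the familiar moments $(2j-1)!!$. Such growth is possible
for an unbounded variable. It is impossible for a real or complex variable
bounded in modulus by some $R\ge1$, whose moment of order $m_j$ is at most
$R^{Nj}$ in modulus.

The usual proofs of Marcinkiewicz's theorem continue the characteristic
function to the complex plane and study its growth there
(see~\cite{Lukacs}, or Appendix~A.4 of~\cite{Forre}). On the circle this method
reduces to three steps.
(i)~If $|Z_m|\le1$, the series $F(k)$ converges for all complex $k$, as noted
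in Ref.~\cite{Cestnik}, and $|F(k)|\le e^{|k|}$.
(ii)~Under condition~(\ref{eq:trunc}), the defining equation integrates to
$F=e^{P}$ with $P(k)=\sum_{n=1}^N\kappa_nk^n/n$, and this identity holds in
the whole plane. Thus $\mathrm{Re}\,P(k)\le|k|$.
(iii)~The last inequality fails as $k\to\infty$ along a ray on which
$\kappa_Nk^N>0$.
We have not seen this written out for circular cumulants, but it is standard
and we claim no credit for it.

That argument is short too. The proof of Sec.~\ref{ssec:N} is simpler in that
it omits all three steps: no series is summed, no equation is integrated, and
no direction in the complex plane is chosen. It also yields more. Steps
(i)--(iii), applied to an arbitrary bound on $|Z_m|$, show that the order
parameters are unbounded, but not where the large values occur.
Inequality~(\ref{eq:key}) places one in every distant block of length $N$,
which is the blow-up part of the theorem, and it gives the finite
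bound~(\ref{eq:gap}) with no further estimate.

\section{Mean field of quadratic integrate-and-fire neurons}
For a population of quadratic integrate-and-fire neurons, the firing rate $r$
and the mean voltage $v$ combine into the complex
field~\cite{Montbrio,GD}
\begin{equation}
W=\pi r-iv=1+2\sum_{m\ge1}(-1)^mZ_m .
\label{eq:W}
\end{equation}
Goldobin and Dolmatova pointed out that truncation makes this series diverge,
and worked out the case $N=2$ explicitly.

For any truncation~(\ref{eq:trunc}) and $0<|x|\le1$, the
bound~(\ref{eq:main}) and $m_j\le Nj$ give
\[
|Z_{m_j}x^{m_j}|\ \ge\ \big(c|x|^N\big)^j\,j!\ \longrightarrow\ \infty .
\]
Thus $\sum_mZ_mx^m$ has zero radius of convergence. The series~(\ref{eq:W})
diverges for every $N\ge2$, and Abel summation does not repair it.

\section{Conclusion}
The theorem of Goldobin and Dolmatova follows from the definition of circular
cumulants and the triangle inequality. When the series stops at an order
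$N\ge2$, the lowest order parameter in the defining relation carries a smaller
factorial in its denominator than all the others, and this imbalance drives the
blow-up. At $N=1$ the two factorials in Eq.~(\ref{eq:rec}) coincide, which is
why the Ott--Antonsen ansatz is the exception.

These results concern exact truncations. They do not restrict approximate
closures in which higher cumulants are small but
nonzero~\cite{Tyulkina,Goldobin2018,GD}.

\appendix
\section{Derivation of the growth rate}
\label{app:rate}
Assume~(\ref{eq:trunc}), fix a complex number $b$ with $b^N=\kappa_N$, and
write
\[
Z_m=b^m(m!)^{1-\frac1N}u_m,\qquad
U_m=\max_{0\le l<N}|u_{m+l}| .
\]
All $U_m$ are positive because all $M_m$ are. Dividing Eq.~(\ref{eq:rec}) by
$b^{m+N}(m!)^{-1/N}$ gives
\[
(m+N)\,q_N\,u_{m+N}=u_m+\sum_{l=1}^{N-1}
\frac{\kappa_{N-l}}{b^{N-l}}\,q_l\,u_{m+l},
\]
where $q_l=[(m+1)\cdots(m+l)]^{-1/N}$. For $m\ge1$,
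\[
q_l\le m^{-\frac1N},\qquad
\frac{m+1}{m+N}\le\frac{1}{(m+N)\,q_N}\le1 .
\]
Therefore, with $B=N+\sum_{n=1}^{N-1}|\kappa_n|\,|b|^{-n}$,
\[
|u_{m+N}-u_m|\le B\,m^{-\frac1N}U_m .
\]
The block defining $U_{m+1}$ is obtained from the block defining $U_m$ by
replacing $u_m$ with $u_{m+N}$. Hence
\[
|U_{m+1}-U_m|\le B\,m^{-\frac1N}U_m .
\]
Once $Bm^{-1/N}\le1/2$, this implies
$|\ln U_{m+1}-\ln U_m|\le2Bm^{-1/N}$, and summation over $m$ yields
$\ln U_m=O(m^{1-1/N})$.

For $0\le l<N$, the weight $|b|^{m+l}[(m+l)!]^{1-1/N}$ differs from its value
at $l=0$ by a factor $e^{O(\ln m)}$. Consequently,
\[
\ln M_m=m\ln|b|+\Big(1-\frac1N\Big)\ln m!+O\big(m^{1-\frac1N}\big).
\]
Since $\ln m!=m\ln(m/e)+O(\ln m)$, this is Eq.~(\ref{eq:rate}).

\section{Small order parameters within a block}
\label{app:blocks}
Take $N=2$, $\kappa_2=-s^2$ and $\kappa_1=sx$, with $s>0$ fixed and $x$ real.
Equation~(\ref{eq:two}) becomes the recurrence of the Hermite polynomials, so
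$Z_m=s^m\mathrm{He}_m(x)$. The function $y=e^{-x^2/4}\mathrm{He}_m(x)$ solves
\[
y''+\Big(m+\frac12-\frac{x^2}{4}\Big)y=0 .
\]
By Sturm's comparison theorem~\cite{Szego}, a real solution of $y''+Qy=0$ has a
zero inside any interval of length $L$ on which $Q>(\pi/L)^2$. Thus every fixed
interval of positive length has a zero of $\mathrm{He}_m$ in its interior for
all large $m$.

Begin with any closed interval $I_0\subset(0,1/s)$ of positive length. By
continuity, we can choose successively orders $n_1<n_2<\cdots$ and closed
intervals $I_0\supset I_1\supset I_2\supset\cdots$ of positive length such that
$|Z_{n_j}|<1/j$ for all $x\in I_j$. At a point common to these intervals,
$0<\kappa_1<1$ and $\kappa_2\ne0$, yet $Z_{n_j}\to0$. So $M_m$ cannot be
replaced by $|Z_m|$ in Sec.~\ref{ssec:growth}, even if all retained cumulants
are assumed to be nonzero.

\end{document}
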